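\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_1}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{What adaptivity adds to shared randomness:\\ quantum state certification with an arbitrary set of measurements}
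\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum state certification, one measures copies of an unknown $d$-dimensional state $\rho$ to decide whether it equals a known state $\sigma$ or is $\eps$-far from it in trace norm. We consider testers that measure one copy at a time, using POVMs from an \emph{arbitrary} set $\MM$.

For every $\MM$, every full-rank $\sigma$, and $\eps\lesssim\lambda_{\min}(\sigma)$, we determine the copy complexity up to a constant without shared randomness and up to $O(\log^2 d)$ with it. The answers are given by the max-min and the min-max of one functional of the L\"uders channel. We then show that adaptivity saves at most a further factor $\tilde O(\log|\MM|)$. For $\eps\lesssim\lambda_{\min}(\sigma)/\log|\MM|$ it saves at most $\tilde O((\log|\MM|)^{1/4})$, and the exponent $1/4$ is optimal. An exponential advantage from adaptivity therefore requires measurement circuits of exponential size.

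For mixedness testing we obtain closed forms at much larger $\eps$, covering all Clifford circuits with Pauli noise. We also show that large circuits can give an exponential advantage. If arbitrary $N$-qubit unitaries are followed by readout with a constant bit-flip rate, then fixed, randomized and adaptive schemes have three different exponents, which we determine.
\end{abstract}

\section{Introduction}

A tester for quantum state certification~\cite{OW15,BOW19} receives $n$ copies of an unknown state $\rho\in\mathbb{C}^{d\times d}$ and a description of a state $\sigma$. It must decide whether $\rho=\sigma$ or $\tn{\rho-\sigma}>\eps$. The case $\sigma=\eye/d$ is called \emph{mixedness testing}.

A realistic device measures one copy at a time, and it offers only some set $\MM$ of POVMs, determined by its gates, its detectors and its noise. There are three ways to choose from this set.
\begin{enumerate}
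\item \textbf{Fixed schemes.} The measurements are chosen in advance, possibly with independent private randomness for each copy.
\item \textbf{Randomized schemes.} The measurements are functions of a shared random seed.
\item \textbf{Adaptive schemes.} Each measurement is a function of the seed and of the earlier outcomes.
\end{enumerate}
We write $n_F\ge n_R\ge n_A$ for the three copy complexities. We ask what determines these numbers for a general $\MM$, and how much more feedback can achieve than a shared seed.

\subsection{Prior works}

When $\MM$ contains all POVMs, the worst-case values of $n_R$ and $n_A$ are both $\Theta(d^{3/2}/\eps^2)$~\cite{BCL20,CLO22,CHLL22}. Liu and Acharya~\cite{LA24a} proved that $n_F=\Theta(d^2/\eps^2)$, matching an algorithm of Yu~\cite{Yu21}. They modelled fixed and randomized schemes by a max-min and a min-max game, and bounded both games through the spectrum of the L\"uders channel. They suggested that this channel should govern adaptive schemes as well.

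Their framework was extended to restricted sets in~\cite{LA24b} and to adaptive schemes in~\cite{ADLY26}. Let $h_1,h_2,h_\infty$ be the largest trace, Hilbert--Schmidt and operator norms of the channel over $\MM$. The known bounds for mixedness testing are
\begin{equation}\label{eq:known}
n_F=\Omega\Big(\frac{d^3}{\eps^2h_1}\Big),\qquad
n_R=\Omega\Big(\frac{d^2}{\eps^2h_2}\Big),\qquad
n_A=\Omega\Big(\frac{d^2}{\eps^2\sqrt{h_1h_\infty}}\Big).
\end{equation}
Matching algorithms have been found for individual sets: Pauli observables~\cite{Yu23,LA24b}, $k$-outcome POVMs~\cite{LA24b}, and single-qubit measurements with shared randomness~\cite{ADLY26}. For each of these sets, adaptivity saves at most polylogarithmic factors. To our knowledge, no characterization was known for a general $\MM$, and it was not known whether the gap between the last two bounds in~\eqref{eq:known} occurs for a standard quantum measurement model.

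\subsection{New results}

For a POVM $M=\{M_x\}$ and a full-rank $\sigma$, define the superoperator $\cH_M$ on traceless Hermitian matrices by
\begin{equation}\label{eq:H}
\ip{\Delta}{\cH_M\Delta'}=\sum_x\frac{\Tr[M_x\Delta]\Tr[M_x\Delta']}{\Tr[M_x\sigma]}.
\end{equation}
For $\sigma=\eye/d$, this is $d$ times the measurement information channel of~\cite{LA24b}, which is the L\"uders channel when $M$ has rank one. For a distribution $\pi$ on traceless Hermitian matrices of trace norm $1$, put
\[
\omega(M,\pi)=\Big(\E_{\Delta,\Delta'\sim\pi}\ip{\Delta}{\cH_M\Delta'}^2\Big)^{1/2},
\]
where $\Delta,\Delta'$ are independent. Define
\[
\Gamma_F=\sup_{M\in\conv\MM}\ \min_\pi\ \omega(M,\pi),\qquad
\Gamma_R=\min_\pi\ \sup_{M\in\MM}\ \omega(M,\pi),\qquad
L=\ln(3|\MM|).
\]
Here $\conv\MM$ consists of the POVMs that pick a random member of $\MM$ and report both the choice and its outcome. We allow $L=\infty$ and read $1/0$ as $\infty$. The letters $c,C$ denote positive universal constants.

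\begin{theorem}\label{thm:main}
Let $\MM$ be any set of POVMs on $\mathbb{C}^d$, let $\sigma$ have smallest eigenvalue $\lambda>0$, and let $\eps\le c\lambda$. Then
\[
n_F=\Theta\Big(\frac1{\eps^2\Gamma_F}\Big),\qquad
\frac{c}{\eps^2\Gamma_R}\le n_R\le\frac{C\log^2d}{\eps^2\Gamma_R},\qquad
n_A\ge\frac{c}{\eps^2\Gamma_R\min\{L,\sqrt d\}}.
\]
If moreover $\eps\le c\lambda/L$, then $n_A\ge c/(\eps^2\Gamma_RL^{1/4})$, and hence
\begin{equation}\label{eq:law}
n_A\le n_R\le C\,L^{1/4}\log^2d\cdot n_A .
\end{equation}
\end{theorem}

Suppose that $d=2^N$ and that the members of $\MM$ are described by $\mathrm{poly}(N)$ bits, as for polynomial-size circuits over a finite gate set under any fixed noise model. The theorem then gives $n_R\le\mathrm{poly}(N)\,n_A$, whatever the architecture. By contrast, the ratio $n_F/n_R$ is often exponential in $N$.

The formulas in Theorem~\ref{thm:main} can fail for $\eps\gg\lambda$ (Remark~\ref{rem:range}). The limit on adaptivity persists at every accuracy if $\rho$ is promised not to exceed $2\sigma$.

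\begin{proposition}\label{prop:promise}
Let $\MM$ be finite, let $\sigma$ have full rank, and restrict the problem to states $\rho\preceq2\sigma$. Then for every $\eps>0$,
\[
n_R(\eps)\le C\,L\log d\cdot n_A\big(c\eps/\sqrt{\log d}\big).
\]
\end{proposition}

Our remaining results concern mixedness testing of $N$ qubits, and need neither a promise nor an exponentially small $\eps$. Call a POVM \emph{covariant} if conjugation by any Pauli operator permutes its elements. Every Clifford circuit with Pauli noise, followed by computational-basis readout, is covariant. For such a POVM, each of the $D=d^2-1$ non-identity Paulis $P$ is an eigenvector of $\cH_M/d$. We call its eigenvalue $h_M(P)\in[0,1]$.

\begin{theorem}\label{thm:cov}
Let $\MM$ be a finite set of covariant POVMs, $\sigma=\eye/d$ and $\eps\le c/\sqrt N$. With $\nu$ ranging over distributions on $\MM$, let
\[
\Lambda_F^2=\min_\nu\sum_P\frac1{(\E_{M\sim\nu}h_M(P))^2},\qquad
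\Lambda_R^2=\min_\nu\sum_P\frac1{\E_{M\sim\nu}[h_M(P)^2]}.
\]
Then
\[
n_F=\Theta\Big(\frac{\Lambda_F}{\eps^2}\Big),\qquad
\frac{c\Lambda_R}{\eps^2}\le n_R\le\frac{CN^2\Lambda_R}{\eps^2},\qquad
n_A\ge\frac{c\Lambda_R}{\eps^2L}.
\]
The upper bounds hold for all $\eps\le1$.
\end{theorem}

Thus shared randomness moves a square inside an expectation. Table~\ref{tab:cov} gives examples. Its second row at $\eta=1$ recovers the rate $\sqrt{10}^N$ of~\cite{ADLY26}. It also gives $\sqrt{28}^N$ for fixed Pauli bases, where that paper has the bounds $\sqrt{27}^N$ and $\sqrt{30}^N$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
Set $\MM$ & $\Lambda_F^2$ & $\Lambda_R^2$\\\hline
Pauli observables & $D^3$ & $D^2$\\\hline
Pauli bases, noisy readout & $(1+27/\eta^4)^N-1$ & $(1+9/\eta^4)^N-1$\\\hline
Cliffords on $k$-qubit blocks & $(1+(4^k-1)(2^k+1)^2)^{N/k}-1$ & $(1+(4^k-1)(2^k+1))^{N/k}-1$\\\hline
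All Cliffords, noisy readout & $D^3/((1+\eta^2)^N-1)^2$ & $D^2/((1+\eta^4)^N-1)$\\\hline
\end{tabular}
\caption{Instances of Theorem~\ref{thm:cov}. Noisy readout flips each output bit independently with probability $(1-\eta)/2$. In every row $L=O(N^2)$, so $n_A$ equals $\Lambda_R/\eps^2$ up to $\mathrm{poly}(N)$ factors.}
\label{tab:cov}
\end{table}

Next we allow arbitrary unitaries in front of the detector. All three bounds in~\eqref{eq:known} then become tight, with the norms taken on traceless matrices.

\begin{theorem}\label{thm:three}
Let $\mathfrak D$ be a finite set of covariant POVMs on $N\ge2$ qubits, and let $\MM$ consist of all their unitary conjugates. Let $h_p=\max_{M\in\mathfrak D}\|h_M\|_{\ell_p}$ for $p=1,2,\infty$. For $\sigma=\eye/d$ and $\eps\le c$,
\[
n_F=\Theta\Big(\frac{d^3}{\eps^2h_1}\Big),\qquad
n_R=\Theta\Big(\frac{d^2}{\eps^2h_2}\Big),\qquad
n_A=\Theta\Big(\frac{d^2}{\eps^2\sqrt{h_1h_\infty}}\Big).
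\]
Two rounds suffice to attain $n_A$.
\end{theorem}

\begin{corollary}[Readout noise]\label{cor:noise}
Fix $\eta\in(0,1)$. Suppose a device without ancillas applies any $N$-qubit unitary and then reads out all qubits, each bit being flipped independently with probability $(1-\eta)/2$. For mixedness testing with $\eps\le c$, up to constants depending on $\eta$,
\[
\eps^2n_F\asymp\Big(\frac{8}{1+\eta^2}\Big)^N,\qquad
\eps^2n_R\asymp\Big(\frac{4}{\sqrt{1+\eta^4}}\Big)^N,\qquad
\eps^2n_A\asymp\Big(\frac{4}{\sqrt{1+\eta^2}}\Big)^N.
\]
An adaptive scheme whose unitaries each have at most $s$ two-qubit gates needs $\Omega\big(n_R/(s\log(sd/\eps))\big)$ copies.
\end{corollary}

So the equality of $n_R$ and $n_A$ proved in~\cite{CHLL22} does not survive any constant rate of readout error. The resulting advantage is exponential in $N$, and only exponentially large circuits can obtain it.

\begin{corollary}\label{cor:tight}
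For all large $d=2^N$ there is a finite $\MM$ with $L=O(d^2\log d)$ and an $\eps\le c/(dL)$ such that $n_R/n_A=\Omega(\sqrt d)$ for mixedness testing. Hence the exponent $1/4$ in~\eqref{eq:law} cannot be lowered.
\end{corollary}

For a general $\MM$, we do not determine where $n_A$ lies within the range allowed by Theorem~\ref{thm:main}. We also make no claim about running time.

\subsection{Our techniques}

\paragraph{What feedback can do.}
Consider a device with two kinds of measurement. One is a POVM that is weakly sensitive in all $D$ directions. The other is a two-outcome observable of our choice, which is fully sensitive in one direction. Without feedback, this device needs order $d^2/\eps^2$ copies. With feedback, we can spend $d^{3/2}/\eps^2$ copies on the first POVM to get a very noisy estimate of $\rho-\sigma$, and as many again on the observable that points along this estimate. The weak correlation between the estimate and the truth is enough for detection. However, naming the observable takes about $d^2$ bits. Theorem~\ref{thm:main} shows that such a cost is unavoidable.

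\paragraph{Hard instances from duality.}
We optimize over all tests that are quadratic in the measurement scores. By the minimax theorem, the obstruction to such a test is a covariance operator. We then use the Gaussian perturbation with this covariance as the hard instance. It is far from $\sigma$ because the trace norm has cotype $2$. This replaces the choice of a low eigenspace in~\cite{LA24a}, and makes the upper and lower bounds meet for every $\MM$.

\paragraph{The posterior mean.}
The progress of an adaptive scheme is controlled by how well its next measurement aligns with the posterior mean of the perturbation. Born's rule is linear, so our posterior remains strongly log-concave whatever is observed. This bounds the covariance of each step of the posterior mean. We split each step into two parts. The part along large eigenvalues has small total variance. The part along small eigenvalues concentrates well enough for a union bound over $\MM$. Balancing the two gives the fourth root.

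\subsection{Related works}

\paragraph{Classical testing.}
The max-min and min-max games come from~\cite{ACT20}. Acharya et al.~\cite{ACLST22} bound interactive protocols through the posterior mean, and prove the classical version of the last bound in~\eqref{eq:known}. They also construct ``leaky-query'' channels on an alphabet of size $k$ for which interaction saves a factor $k^{1/4}$. Our two-round algorithm follows their strategy of estimating and then querying; see also~\cite{BB20}. The duality between quadratic tests and least favourable priors is classical in Gaussian sequence models~\cite{IS03}. Our randomized tester uses Levin's work investment strategy~\cite{Gol14}, as do the Pauli testers of~\cite{Yu23,ADLY26}. Following the mean and covariance of a log-concave posterior is familiar from stochastic localization~\cite{Eld13}.

\paragraph{Quantum testing.}
The chain rule was applied to adaptive mixedness testing in~\cite{BCL20}. Bounds that depend on $\sigma$ are known for unrestricted single-copy measurements~\cite{CLO22,CHLL22}. Wadhwa and Chen~\cite{WC26} study non-adaptive measurements on several copies at once, with lower bounds that also assume high accuracy. Adaptivity is known to help for a different task, that of comparing two unknown states in fidelity~\cite{SST26}.

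\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lower} and~\ref{sec:upper} give the general lower and upper bounds, and Section~\ref{sec:main} combines them. Section~\ref{sec:cov} treats covariant measurements, and Section~\ref{sec:three} proves Theorem~\ref{thm:three} and its corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}

A fixed scheme applies predetermined POVMs from $\conv\MM$. Randomized and adaptive schemes apply POVMs from $\MM$, chosen as described in the introduction. The decision may depend on the seed and on all outcomes. It must be correct with probability at least $2/3$ for $\rho=\sigma$ and for every $\rho$ with $\tn{\rho-\sigma}>\eps$. Each POVM has finitely many outcomes, and its elements are nonzero.

\subsection{Scores}

Let $\V$ be the real Hilbert space of traceless Hermitian matrices, with $\ip AB=\Tr[AB]$ and dimension $D=d^2-1$. We write $|\cdot|$ for Euclidean norms, and $u\otimes u$ for the operator $v\mapsto\ip uv u$ on $\V$. Let $p_\rho(x)=\Tr[M_x\rho]$, and let $\E_\rho$ denote expectation over $x\sim p_\rho$. The \emph{score} $S_x\in\V$ is the traceless part of $M_x/p_\sigma(x)$. For $\rho=\sigma+\Delta$,
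\begin{equation}\label{eq:score}
p_\rho(x)=p_\sigma(x)\big(1+\ip{S_x}{\Delta}\big),\qquad
\E_\sigma S_x=0,\qquad \E_\sigma[S_x\otimes S_x]=\cH_M .
\end{equation}
For every $\Delta\in\V$,
\begin{equation}\label{eq:ratio}
|\ip{S_x}{\Delta}|\le\|\Delta\|_\sigma:=\op{\sigma^{-1/2}\Delta\sigma^{-1/2}}\le\tn{\Delta}/\lambda .
\end{equation}
The channel of a member of $\conv\MM$ is the corresponding convex combination of channels. If $\Sigma=\E_\pi[\Delta\otimes\Delta]$, then $\omega(M,\pi)^2=\Tr[\Sigma\cH_M\Sigma\cH_M]$, and so
\begin{equation}\label{eq:omega}
\omega(M,\pi)=\hs{\Sigma^{1/2}\cH_M\Sigma^{1/2}}=\hs{\cH_M^{1/2}\Sigma\cH_M^{1/2}}.
\end{equation}

\subsection{Standard inequalities}

\begin{fact}\label{fact}
Let $g_i$ be independent standard Gaussians and $A_i$ Hermitian $d\times d$ matrices.
\begin{enumerate}
\item[(i)] \emph{(Cotype 2~\cite{TJ74}.)} $\E\tn{\sum_ig_iA_i}\ge c(\sum_i\tn{A_i}^2)^{1/2}$.
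\item[(ii)] \emph{(Gaussian series~\cite{Tro15}.)} $\E\op{\sum_ig_iA_i}\le(2\ln(2d)\op{\sum_iA_i^2})^{1/2}$.
\item[(iii)] \emph{(Small balls~\cite{Lat99}.)} For a nonzero centered Gaussian vector $\Xi$, any norm and $t>0$, we have $\Pr[\|\Xi\|\le t\,\E\|\Xi\|]\le Ct$.
\item[(iv)] \emph{(Brascamp--Lieb~\cite{BL76}.)} A probability measure with a log-concave density relative to the standard Gaussian has covariance at most the identity.
\item[(v)] \emph{(Haar concentration~\cite{Mec19}.)} If $F$ is $\ell$-Lipschitz on $U(d)$ in Hilbert--Schmidt norm, then $\E|F-\E F|^4\le C\ell^4/d^2$ under Haar measure.
\end{enumerate}
\end{fact}

\section{Lower bound framework for all three schemes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Xi$ be a centered Gaussian in $\V$ with covariance $\Sigma$ and $\E\tn\Xi=1$. Put
\[
\kappa=\E\|\Xi\|_\sigma,\qquad G_M=\Sigma^{1/2}\cH_M\Sigma^{1/2},\qquad w=\sup_{M\in\MM}\hs{G_M}.
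\]
Suppose $\eps\kappa\le c$. A scheme that uses $n$ copies and succeeds with probability at least $0.65$ satisfies the following.
\begin{enumerate}
\item[(a)] If it is fixed and $\bar G$ is the average of its operators $G_M$, then $n\ge c/(\eps^2\hs{\bar G})$.
\item[(b)] If it is randomized, then $n\ge c/(\eps^2w)$.
\item[(c)] If it is adaptive, then $n\ge c/(\eps^2wL)$.
\item[(d)] If it is adaptive, then $n\ge c\,\eps^{-2}\big(\sup_M\op{G_M}\cdot\sup_M\Tr G_M\big)^{-1/2}$.
\item[(e)] If it is adaptive and $\eps\kappa L\le c$, then $n\ge c/(\eps^2wL^{1/4})$.
\end{enumerate}
These bounds hold even under the promise $\rho\preceq2\sigma$.
\end{theorem}

Parts (a), (b) and (d) extend bounds of~\cite{LA24a,LA24b,ADLY26} to a general covariance and reference state. Parts (c) and (e) involve the same quantity $w$ as part (b). This is what allows us to compare $n_A$ with $n_R$.

\subsection{Hard instance construction}

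Write $\Xi=\Sigma^{1/2}g$ with $g$ a standard Gaussian in $\V$. By Fact~\ref{fact}(iii), there is a universal $b$ with $\Pr[b\tn\Xi\le1]\le10^{-3}$. Set $\tau=b\eps$ and
\[
\rho_g=\sigma+\tau\Sigma^{1/2}g,\qquad
\cK=\{g:\ \tau\|\Sigma^{1/2}g\|_\sigma\le1/2\}.
\]
The set $\cK$ is convex and symmetric. By Markov's inequality, $\Pr[g\notin\cK]\le2\tau\kappa\le10^{-3}$ if $c$ is small enough. From now on, $g$ is conditioned on $\cK$. Then $\rho_g$ is a state with $\sigma/2\preceq\rho_g\preceq3\sigma/2$, and it is $\eps$-far from $\sigma$ with probability at least $0.998$.

The rejection probabilities under $\rho_g$ and under $\sigma$ differ by at least $0.65\cdot0.998-0.35>1/4$. Fix a value of the seed for which the difference is at least $1/4$. Let $\bP_\sigma$ and $\bP_g$ be the laws of the outcomes, and let $\bar\bP=\E_g\bP_g$. The total variation distance between $\bar\bP$ and $\bP_\sigma$ is at least $1/4$, so
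\begin{equation}\label{eq:lecam}
\chi^2(\bar\bP\,\|\,\bP_\sigma)\ge1/4,\qquad \mathrm{KL}(\bar\bP\,\|\,\bP_\sigma)\ge1/8 .
\end{equation}
Let $M_t$ denote the POVM applied to copy $t$, and put $G_t=G_{M_t}$. Let $\phi_x=\tau\Sigma^{1/2}S_x$, where $S_x$ is the score for $M_t$. The likelihood ratio of outcome $x$ is $1+\ip{\phi_x}g\in[1/2,3/2]$, and $\E_\sigma[\phi_x\otimes\phi_x]=\tau^2G_t$.

\subsection{Bounding the chi-square divergence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)--(c)]
Let $g'$ be an independent copy of $g$. For a symmetric $B$ with $\hs B\le1/4$,
\begin{equation}\label{eq:mgf}
\E e^{\ip g{Bg'}}\le0.999^{-2}\det(\eye-B^2)^{-1/2}\le0.999^{-2}(1-\hs B^2)^{-1/2}\le1.04 .
\end{equation}
The first inequality removes the conditioning and evaluates the Gaussian integral. We also have
\[
1+\chi^2(\bar\bP\,\|\,\bP_\sigma)=\E_{g,g'}\E_{\bP_\sigma}\prod_{t=1}^n\big(1+\ip{\phi_{x_t}}g\big)\big(1+\ip{\phi_{x_t}}{g'}\big).
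\]
Given the past, the $t$-th factor is positive and has mean $1+\tau^2\ip g{G_tg'}\le e^{\tau^2\ip g{G_tg'}}$.

For a non-adaptive scheme the $G_t$ are deterministic, so $1+\chi^2\le\E e^{n\tau^2\ip g{\bar Gg'}}$. By~\eqref{eq:lecam} and~\eqref{eq:mgf}, $n\tau^2\hs{\bar G}>1/4$. This proves (a). It also proves (b), since $\hs{\bar G}\le w$.

For an adaptive scheme, let $n_0=1/(4\tau^2w)$ and assume $n\le n_0$, as otherwise we are done. Successive conditioning and Jensen's inequality give
\[
\frac54\le\E\exp\Big(n\tau^2\max_{M\in\MM}\ip g{G_Mg'}\Big)
\le\Big(\sum_{M\in\MM}\E e^{n_0\tau^2\ip g{G_Mg'}}\Big)^{n/n_0}\le e^{Ln/n_0}.
\]
This proves (c).
\end{proof}

\subsection{The posterior mean under adaptive measurements}

Work under $\bar\bP$. Let $m_t$ and $C_t$ be the mean and covariance of $g$ given the first $t$ outcomes. Then $(m_t)$ is a martingale, and $m_0=0$ by symmetry.

\begin{lemma}\label{lem:post}
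The increment $\xi_t=m_t-m_{t-1}$ and its conditional covariance $V_t$ satisfy
\[
|\xi_t|\le4\tau\kappa,\qquad \hs{V_t}\le2\tau^2\hs{G_t},\qquad \Tr V_t\le2\tau^2\Tr G_t .
\]
Moreover,
\begin{equation}\label{eq:chain}
\mathrm{KL}(\bar\bP\,\|\,\bP_\sigma)\le\tau^2\sum_{t=1}^n\E\ip{m_{t-1}}{G_tm_{t-1}}.
\end{equation}
\end{lemma}

\begin{proof}
Relative to the standard Gaussian, the posterior has density proportional to
\[
\mathbf 1_{\cK}(g)\prod_{i\le t}\big(1+\ip{\phi_{x_i}}g\big).
\]
This function is log-concave, so $0\preceq C_t\preceq\eye$ by Fact~\ref{fact}(iv).

Given the past, outcome $x$ has probability $p_\sigma(x)(1+\ip{\phi_x}{m_{t-1}})$. The chi-square divergence of this law from $p_\sigma$ is $\tau^2\ip{m_{t-1}}{G_tm_{t-1}}$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give~\eqref{eq:chain}.

By Bayes' rule, on observing $x$,
\[
\xi_t=\frac{C_{t-1}\phi_x}{1+\ip{\phi_x}{m_{t-1}}}.
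\]
The denominator is at least $1/2$, because $m_{t-1}\in\cK$. Hence
\[
V_t=\sum_xp_\sigma(x)\frac{(C_{t-1}\phi_x)\otimes(C_{t-1}\phi_x)}{1+\ip{\phi_x}{m_{t-1}}}\preceq2\tau^2C_{t-1}G_tC_{t-1},
\]
which gives both bounds on $V_t$. Finally, $\ip{S_x}\Xi$ is a centered Gaussian with standard deviation $|\phi_x|/\tau$. By~\eqref{eq:ratio}, $|\phi_x|=\tau\sqrt{\pi/2}\,\E|\ip{S_x}\Xi|\le2\tau\kappa$.
\end{proof}

The scheme may choose $G_t$ after seeing $m_{t-1}$. The next lemma limits what this choice can gain.

\begin{lemma}\label{lem:max}
Let $(m_t)$ be a martingale in a Euclidean space with $m_0=0$. Suppose its increments satisfy $|\xi_t|\le a$ and their conditional covariances satisfy $\hs{V_t}\le v$. Let $L\ge1$, and let $\mathcal G$ be a set of at most $e^L$ positive semidefinite operators with $\hs G\le1$. Then
\[
\E\max_{G\in\mathcal G}\ip{m_n}{Gm_n}\le102\,\big(nv\sqrt L+a^2L^2\big).
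\]
\end{lemma}

\begin{proof}
Let $\Pi_t$ project onto the eigenvectors of $V_t$ with eigenvalue above $v/\sqrt L$. It is determined by the past, so $m'_t=\sum_{i\le t}\Pi_i\xi_i$ and $m''_t=m_t-m'_t$ are martingales. For the first,
\begin{equation}\label{eq:big}
\E\max_G\ip{m'_n}{Gm'_n}\le\E|m'_n|^2=\sum_t\E\Tr[\Pi_tV_t]\le n\frac{v^2}{v/\sqrt L}=nv\sqrt L .
\end{equation}

For the second, fix $G$ and let $y_t=G^{1/2}m''_t$. An increment $\zeta$ of $(y_t)$ has $|\zeta|\le a$. Its conditional covariance has trace at most $\hs G\hs{V_t}\le v$ and operator norm at most $v/\sqrt L$. Put
\[
R^2=nv\sqrt L+a^2L^2,\qquad \alpha=L/R,\qquad F(y)=\sqrt{|y|^2+R^2}.
\]
The function $F$ is $1$-Lipschitz, and $0\preceq\nabla^2F\preceq\eye/R$. Therefore $\delta=F(y+\zeta)-F(y)$ satisfies
\[
|\delta|\le a,\qquad 0\le\delta-\ip{\nabla F(y)}\zeta\le|\zeta|^2/(2R).
\]
Conditionally on the past, it follows that
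\[
\E\delta\le\frac v{2R},\qquad \E\delta^2\le\frac{2v}{\sqrt L}+\frac{a^2v}{2R^2}\le\frac{3v}{\sqrt L}.
\]
Since $\alpha|\delta|\le1$,
\[
\E e^{\alpha\delta}\le1+\alpha\E\delta+\alpha^2\E\delta^2\le1+\frac{4L^{3/2}v}{R^2}\le e^{4L/n}.
\]
Iterating gives $\E e^{\alpha|y_n|}\le e^{\alpha R+4L}=e^{5L}$. A union bound over $\mathcal G$ now yields
\[
\Pr\Big[\alpha\max_G|G^{1/2}m''_n|\ge6L+u\Big]\le e^{-u}\qquad(u\ge0).
\]
Hence $\E\max_G\ip{m''_n}{Gm''_n}\le(36L^2+12L+2)/\alpha^2\le50R^2$. Combine this with~\eqref{eq:big}, using $\ip m{Gm}\le2\ip{m'}{Gm'}+2\ip{m''}{Gm''}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d),(e)]
By Lemma~\ref{lem:post}, $\E|m_t|^2\le2n\tau^2\sup_M\Tr G_M$. So~\eqref{eq:lecam} and~\eqref{eq:chain} give
\[
1/8\le2n^2\tau^4\sup_M\op{G_M}\cdot\sup_M\Tr G_M,
\]
which is (d).

For (e), apply Lemma~\ref{lem:max} to each term of~\eqref{eq:chain}, with $\mathcal G=\{G_M/w:M\in\MM\}$, $v=2\tau^2w$ and $a=4\tau\kappa$. The hypothesis gives $aL\le1$. With $u=n\tau^2w$, we obtain $1/8\le102\,u(2u\sqrt L+1)$. Thus $u\ge cL^{-1/4}$.
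\end{proof}

\section{Upper bound for non-adaptive schemes}\label{sec:upper}

\subsection{A quadratic test}

A \emph{probe} is a pair $(M,A)$, where $M$ is a POVM and $A\succeq0$ is an operator on $\V$ with $\hs A\le1$. Define
\[
f_x=A^{1/2}\cH_M^{-1/2}S_x,\qquad Q=\cH_M^{1/2}A\cH_M^{1/2},\qquad W_\rho=\E_\rho[f_x\otimes f_x].
\]
The inverse is taken on the range of $\cH_M$, which contains every score. By~\eqref{eq:score}, for $\rho=\sigma+\Delta$,
\begin{equation}\label{eq:probe}
|\E_\rho f_x|^2=\ip\Delta{Q\Delta}\le\ip\Delta{\cH_M\Delta},\qquad \hs{W_\sigma}\le1 .
\end{equation}
The \emph{$k$-test} measures two groups of $k$ copies with $M$ and averages $f_x$ within each group. It rejects if the inner product $T$ of the two averages exceeds $10/k$.

\begin{lemma}\label{lem:ktest}
The $k$-test accepts $\sigma$ with probability at least $0.99$. It rejects $\rho=\sigma+\Delta$ with probability at least $0.99$ if $k\ip\Delta{Q\Delta}\ge1000\max\{1,\hs{W_\rho}\}$.
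\end{lemma}

\begin{proof}
Let $\mu$ and $B\preceq W_\rho$ be the mean and covariance of $f_x$. Then $\E T=|\mu|^2=\ip\Delta{Q\Delta}$, and
\[
\operatorname{Var}T=\frac{\hs B^2}{k^2}+\frac{2\ip\mu{B\mu}}k\le\frac{\hs{W_\rho}^2}{k^2}+\frac{2\hs{W_\rho}\,\E T}k .
\]
Under $\sigma$, the mean is $0$ and the variance is at most $1/k^2$. Under the stated condition on $\rho$, we have $\E T/2>10/k$ and $\operatorname{Var}T\le0.0021(\E T)^2$. Both claims follow from Chebyshev's inequality.
\end{proof}

\subsection{Algorithm}

Let $\nu$ be a distribution supported on at most $K$ probes, and let $\gamma>0$. Call $\rho=\sigma+\Delta$ \emph{$\gamma$-visible} if there is $\beta\ge1$ such that
\begin{equation}\label{eq:visible}
\E_\nu\ip\Delta{Q\Delta}\ge\gamma\beta,\qquad\text{and}\qquad
\ip\Delta{Q\Delta}\le\beta,\quad \hs{W_\rho}\le2\beta\quad\text{on the support of }\nu .
\end{equation}

\begin{lemma}\label{lem:levin}
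There is a randomized scheme with $O(\log^2(2K)/\gamma)$ copies, using only the POVMs of these probes, that accepts $\sigma$ and rejects every $\gamma$-visible state with probability at least $0.9$. If $K=1$, the scheme is fixed.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1$, since otherwise no state is visible. Let $\nu'$ be the average of $\nu$ and the uniform distribution on its support. Put
\[
y=\gamma/4,\qquad J=\min\{\lceil\log_2(2K)\rceil,\lfloor\log_2(1/y)\rfloor\}.
\]
For each $j=0,\dots,J$, the scheme does the following.
\begin{enumerate}
\item Draw $10\cdot2^j$ independent probes from $\nu'$.
\item For each of them, run the $k_j$-test with $k_j=\lceil2000/(2^jy)\rceil$. Repeat it $O(j+1)$ times and take the majority, so that an error probability of $0.01$ falls to $10^{-3}4^{-j}$.
\end{enumerate}
It rejects if any majority rejects. Since $2^jy\le1$, it uses $O((J+1)^2/y)$ copies. By a union bound, it rejects $\sigma$ with probability at most $0.02$.

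Let $\rho$ be visible, and let $Y=\ip\Delta{Q\Delta}/\beta\in[0,1]$ for a probe drawn from $\nu'$. Then $\E Y\ge2y$. Call a probe drawn at level $j$ \emph{good} if $Y\ge2^jy$. Lemma~\ref{lem:ktest} applies to every good probe. We claim that
\[
\sum_{j=0}^J2^j\Pr[Y\ge2^jy]\ge1 .
\]
If $Y<2^{J+1}y$ always, then $Y\le y+\sum_j2^jy\,\mathbf 1\{Y\ge2^jy\}$, and the claim follows by taking expectations. Otherwise $2^{J+1}y\le1$, so $J=\lceil\log_2(2K)\rceil$. Every atom of $\nu'$ has mass at least $1/(2K)$, so the term $j=J$ alone is at least $1$.

By the claim, some drawn probe is good with probability at least $1-e^{-10}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $\mathcal S=\conv\{\Delta\otimes\Delta:\Delta\in\V,\ \tn\Delta=1\}$. This compact convex set consists of the second moments of the distributions $\pi$.

\paragraph{Upper bounds.}
Assume $\Gamma_R>0$. Let $\mathcal Q$ be the convex hull of the operators $Q$ of all probes with $M\in\MM$. By~\eqref{eq:omega}, self-duality of the Hilbert--Schmidt norm, and the minimax theorem,
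\[
\Gamma_R=\min_{\Sigma\in\mathcal S}\sup_{Q\in\mathcal Q}\Tr[Q\Sigma]=\sup_{Q\in\mathcal Q}\min_{\Sigma\in\mathcal S}\Tr[Q\Sigma].
\]
By Carath\'eodory's theorem, there is a distribution $\nu$ on at most $d^4$ probes such that
\[
\E_\nu\ip\Delta{Q\Delta}\ge\tfrac12\Gamma_R\tn\Delta^2\qquad\text{for all }\Delta\in\V .
\]
Let $\rho=\sigma+\Delta$ be $\eps$-far, and put $\beta=\tn\Delta^2/\eps^2>1$. Since $\eps\le\lambda$, inequality~\eqref{eq:ratio} gives $|\ip{S_x}\Delta|\le\sqrt\beta$. Therefore $\ip\Delta{Q\Delta}\le\beta$ by~\eqref{eq:probe}, and $W_\rho\preceq(1+\sqrt\beta)W_\sigma$. So $\rho$ is $(\eps^2\Gamma_R/2)$-visible, and Lemma~\ref{lem:levin} gives the bound on $n_R$.

For $n_F$, choose $M\in\conv\MM$ with $\min_\pi\omega(M,\pi)\ge\Gamma_F/2$, and repeat the argument for this one POVM. The admissible operators $A$ form a convex set, so a single probe suffices. Lemma~\ref{lem:levin} then applies with $K=1$.

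\paragraph{Lower bounds.}
Take $\Sigma\in\mathcal S$, and write it as a finite convex combination $\sum_i\pi_i\,\Delta_i\otimes\Delta_i$ with $\tn{\Delta_i}=1$. The Gaussian $\Xi_0=\sum_i\sqrt{\pi_i}\,g_i\Delta_i$ has covariance $\Sigma$, and $\E\tn{\Xi_0}\ge c$ by Fact~\ref{fact}(i). Let $\Xi=\Xi_0/\E\tn{\Xi_0}$. By~\eqref{eq:ratio} and~\eqref{eq:omega},
\[
\kappa\le1/\lambda,\qquad \hs{G_M}\le C\,\omega(M,\pi)\quad\text{for every }M .
\]

The average channel of a fixed scheme is $\cH_M$ for some $M\in\conv\MM$. Choose $\pi$ with $\omega(M,\pi)\le\Gamma_F$, and apply Theorem~\ref{thm:lower}(a).

For the other schemes, choose $\pi$ attaining $\Gamma_R$, so that $w\le C\Gamma_R$. Apply parts (b)--(e). In part (d), use $\op{G_M}\le w$ and $\Tr G_M\le dw$. \qed

\begin{proof}[Proof of Proposition~\ref{prop:promise}]
Define $\Gamma$ as $\Gamma_R$, but with $\pi$ supported on the compact set $\{\Delta\in\V:\|\Delta\|_\sigma\le1,\ \tn\Delta\ge\eps\}$. This set contains $\rho-\sigma$ for every alternative that satisfies the promise, and we may assume it is nonempty. The minimax argument above makes all these alternatives $(\Gamma/2)$-visible, with $\beta=1$. Hence $n_R(\eps)\le C\log^2d/\Gamma$.

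For the optimal $\pi$, Fact~\ref{fact}(i),(ii) gives $\E\tn{\Xi_0}\ge c\eps$ and $\E\|\Xi_0\|_\sigma\le C\sqrt{\log d}$. After normalization, $\kappa\le C\sqrt{\log d}/\eps$ and $w\le C\Gamma/\eps^2$. Theorem~\ref{thm:lower}(c) therefore applies at accuracy $\eps'=c\eps/\sqrt{\log d}$, and gives $n_A(\eps')\ge c\log d/(\Gamma L)$.
\end{proof}

\begin{remark}\label{rem:range}
Let $\sigma=\operatorname{diag}(1-\lambda,\lambda)$ with $\lambda$ small. Let $\MM$ contain the Pauli $X$ and $Y$ measurements, and a $Z$ measurement whose result is erased with probability $1-\lambda$. Then $\Gamma_F,\Gamma_R=\Theta(1)$. Adding $\operatorname{diag}(-\eps,\eps)$ to $\sigma$ changes each outcome distribution by at most $\lambda\eps$ in total variation. So $\Omega(1/(\lambda\eps))$ copies are needed, which exceeds $1/\eps^2$ when $\eps\gg\lambda$.
\end{remark}

\section{Covariant measurements}\label{sec:cov}

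From now on $d=2^N$ and $\sigma=\eye/d$. Write
\[
\theta_P=\Tr[P\rho],\qquad x_P=\Tr[M_xP]/\Tr[M_x]\in[-1,1].
\]
Then $S_x=\sum_Px_PP$ and $\ip{S_x}\Delta=\sum_Px_P\theta_P$. Also $|\theta|^2=d\hs\Delta^2\ge\tn\Delta^2$.

Let $M$ be covariant. Conjugation by a Pauli permutes the outcomes, preserves $p_\sigma$, and multiplies each $x_P$ by a sign. Distinct $P$ give distinct sign characters. Hence $\E_\sigma[x_Px_{P'}]=0$ for $P\ne P'$, and
\begin{equation}\label{eq:hP}
h_M(P)=\E_\sigma[x_P^2],\qquad \E_\rho[x_P]=h_M(P)\theta_P,\qquad \E_\rho[x_P^2]=h_M(P).
\end{equation}
The last identity holds because $\sum_xx_P^2M_x$ commutes with all Paulis, and so is a multiple of $\eye$.

\begin{lemma}\label{lem:covprobe}
Let $M$ be covariant, and let $A$ be diagonal in the Pauli basis, with entries $a_P\ge0$ and $\sum_Pa_P^2\le1$. Then
\[
\ip\Delta{Q\Delta}=\sum_Pa_Ph_M(P)\theta_P^2\le|\theta|^2,\qquad \hs{W_\rho}^2\le1+|\theta|^2 .
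\]
In particular, if $\eps\le1$ and $\rho$ is $\eps$-far, the last two conditions of~\eqref{eq:visible} hold with $\beta=|\theta|^2/\eps^2$.
\end{lemma}

\begin{proof}
The first identity holds because $Q$ is diagonal with entries $d\,a_Ph_M(P)$. For the second, write
\[
\hs{W_\rho}^2=\Tr[B\rho^{\otimes2}],\qquad B=\sum_{x,y}\ip{f_x}{f_y}^2M_x\otimes M_y\succeq0,
\]
where the tensor products are on $\mathbb{C}^d\otimes\mathbb{C}^d$. We have $\ip{f_x}{f_y}=\sum_Pa_Px_Py_P/h_M(P)$, summed over those $P$ with $h_M(P)>0$. This is unchanged when both outcomes are conjugated by the same Pauli $R$. We may therefore replace $\rho^{\otimes2}$ by its average over all $d^2$ Paulis,
\[
\E_R(R\rho R)^{\otimes2}=\frac1{d^2}\Big(\eye+\sum_P\theta_P^2\,P\otimes P\Big)\preceq(1+|\theta|^2)\,\sigma^{\otimes2}.
\]
Thus $\hs{W_\rho}^2\le(1+|\theta|^2)\hs{W_\sigma}^2\le1+|\theta|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
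If some $P$ has $h_M(P)=0$ for all $M$, then testing is impossible and $\Lambda_F=\Lambda_R=\infty$. Assume otherwise.

For a probability vector $(q_P)$, let $\Xi$ be $\sum_P\sqrt{q_P}\,g_PP/d$, divided by its expected trace norm. By Fact~\ref{fact}(i),(ii),
\[
\kappa\le C\sqrt N,\qquad \hs{G_M}^2\le C\sum_Pq_P^2h_M(P)^2 .
\]
So Theorem~\ref{thm:lower} applies when $\eps\le c/\sqrt N$.

\emph{Fixed schemes.} The mixture defined by $\nu$ is covariant, with eigenvalues $\bar h(P)=\E_\nu h_M(P)$. For the optimal $\nu$, take $a_P=1/(\Lambda_F\bar h(P))$. Then $\sum_Pa_P^2=1$ and $\ip\Delta{Q\Delta}=|\theta|^2/\Lambda_F$. Lemmas~\ref{lem:covprobe} and~\ref{lem:levin}, with $K=1$ and $\gamma=\eps^2/\Lambda_F$, give the upper bound.

Conversely, let $\bar h$ be the average eigenvalues of any fixed scheme. Take $q_P\propto\bar h(P)^{-2}$, or a point mass at a zero of $\bar h$ if there is one. Then $\sum_Pq_P^2\bar h(P)^2\le\Lambda_F^{-2}$, and Theorem~\ref{thm:lower}(a) gives the lower bound.

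\emph{Randomized and adaptive schemes.} Let $\nu$ attain $\Lambda_R$. By Carath\'eodory's theorem, we may assume it has at most $d^2$ atoms. Put $u_P=\E_\nu[h_M(P)^2]$ and $q_P=1/(\Lambda_R^2u_P)$, so that $\sum_Pq_P=1$. Moving $\nu$ towards a point mass at $M$ cannot decrease $\sum_P1/u_P$. Differentiating gives $\sum_Ph_M(P)^2/u_P^2\le\Lambda_R^2$, that is,
\[
\sum_Pq_P^2h_M(P)^2\le\Lambda_R^{-2}\qquad\text{for every }M\in\MM .
\]
Theorem~\ref{thm:lower}(b),(c) now gives the lower bounds. The same inequality shows that $a_P=\Lambda_Rq_Ph_M(P)$ defines a probe for each $M$. These probes satisfy
\[
\E_\nu\ip\Delta{Q\Delta}=\Lambda_R\sum_Pq_Pu_P\theta_P^2=|\theta|^2/\Lambda_R .
\]
Lemmas~\ref{lem:covprobe} and~\ref{lem:levin}, with $K=d^2$ and $\gamma=\eps^2/\Lambda_R$, complete the proof.
\end{proof}

\paragraph{The entries of Table~\ref{tab:cov}.}
Each set is one orbit of a group of Clifford unitaries. Both objectives are convex and invariant under that group, so the uniform $\nu$ is optimal. Noisy readout has elements $\bigotimes_i(\eye\pm\eta Z)/2$. Its eigenvalues are $\eta^{2j}$ on products of $j$ operators $Z$, and $0$ on the other Paulis. A non-identity Pauli on $k$ qubits is diagonal in a random stabilizer basis with probability $1/(2^k+1)$. A uniformly random $N$-qubit Clifford maps a given $P$ to a uniformly random non-identity Pauli, up to sign. Summing over $P$ gives the table.

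\section{When adaptivity helps}\label{sec:three}

We now prove Theorem~\ref{thm:three}. We may assume $h_\infty>0$.

\subsection{Lower bounds and non-adaptive schemes}

Let $g$ be a standard Gaussian in $\V$, and let $\Pi$ project onto a subspace of dimension at least $D/2$. The usual norm bound for Gaussian Hermitian matrices and Jensen's inequality give $\E\op{\Pi g}\le\E\op g\le C\sqrt d$. By the H\"older and Cauchy--Schwarz inequalities,
\[
cd^2\le(\E\hs{\Pi g})^2\le\E\tn{\Pi g}\cdot\E\op{\Pi g}.
\]
Hence $\Xi=\Pi g/\E\tn{\Pi g}$ has $\kappa=O(1)$ and covariance $O(d^{-3})\,\Pi$.

Unitary conjugation does not change the spectrum of $\cH_M$. Taking $\Pi=\eye$ in Theorem~\ref{thm:lower}(b),(d) therefore gives the lower bounds on $n_R$ and $n_A$. For a fixed scheme we follow~\cite{LA24a}, and let $\Pi$ project onto the lowest $\lceil D/2\rceil$ eigenvectors of its average channel. Their eigenvalues are at most $2dh_1/D$. Thus $\hs{\bar G}=O(h_1/d^3)$, and part (a) applies.

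For the upper bound on $n_F$, take all Clifford conjugates of a detector attaining $h_1$. The uniform distribution gives $\Lambda_F\le D^{3/2}/h_1$, and Theorem~\ref{thm:cov} applies.

For the upper bound on $n_R$, take a detector $M$ attaining $h_2$, and let $a_P=h_M(P)/h_2$. Run the $k$-test on $U\rho U^\dagger$, using one Haar-random $U$ for all copies. By Lemma~\ref{lem:covprobe}, the mean of the test statistic given $U$ is
\[
Y=\frac1{h_2}\sum_Ph_M(P)^2\Tr[PU\Delta U^\dagger]^2 .
\]
Each trace has mean $0$ and variance $|\theta|^2/D$, and is $2\hs\Delta$-Lipschitz in $U$. By Fact~\ref{fact}(v), its fourth moment is $O(|\theta|^4/D^2)$. So $\E Y=h_2|\theta|^2/D$, and Minkowski's inequality gives $\E Y^2\le C(\E Y)^2$. By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with constant probability. On that event, Lemmas~\ref{lem:ktest} and~\ref{lem:covprobe} show that $k=O(D/(\eps^2h_2))$ suffices. A constant number of unitaries, each with a majority vote of constant size, completes the scheme.

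\subsection{A two-round algorithm}

Let $M\in\mathfrak D$ attain $h_1$. Let $M'\in\mathfrak D$ and $P$ satisfy $h_{M'}(P)=h_\infty$. For large constants $C_1$ and $C_0\ge40C_1$, put
\[
n=\Big\lceil\frac{C_0d^2}{\eps^2\sqrt{h_1h_\infty}}\Big\rceil,\qquad r=C_1\sqrt{nh_1}.
\]
Since $h_\infty\le h_1$, we have $nh_1\ge C_0d^2/\eps^2$. The algorithm uses $2n$ copies.
\begin{enumerate}
\item For $i=1,\dots,n$, draw a Haar-random $U_i$ and measure one copy with $U_iMU_i^\dagger$. Let $x_i$ be the outcome, and set $B=\sum_iU_iS_{x_i}U_i^\dagger$. Reject if $\op B>r$.
\item Otherwise write $B/r=\E[VPV^\dagger]$ for a random unitary $V$. Measure $n$ further copies with $VM'V^\dagger$, drawing a fresh $V$ each time. Reject if the average of $x_P$ exceeds $10\sqrt{h_\infty/n}$, and accept otherwise.
\end{enumerate}
The decomposition in the second step exists. For even $d$, the vertices of $\{z\in[-1,1]^d:\sum_iz_i=0\}$ are the balanced sign vectors. So every traceless Hermitian contraction is a convex combination of unitary conjugates of $P$.

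The analysis uses the following moment bounds, proved in Appendix~\ref{app:haar}. Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

\begin{lemma}\label{lem:haar}
Let $d\ge4$, let $S,\Delta\in\V$, let $U$ be Haar-random, and put $\delta=\Tr[USU^\dagger\Delta]$. Then
\[
\E\delta=0,\qquad\E\delta^2=\hs S^2\hs\Delta^2/D,\qquad|\E\delta^3|\le Cd^{-3}\,\big|\Tr[S^3]\Tr[\Delta^3]\big|.
\]
For every unit vector $u$, we have $\|u^\dagger USU^\dagger u\|_{\psi_1}\le C\hs S/d$.
\end{lemma}

The scores of $M$ satisfy $\hs{S_x}\le d$ and $\E_\sigma\hs{S_x}^2=dh_1$.

\paragraph{The case $\rho=\sigma$.}
The outcomes $x_i$ are independent of the unitaries $U_i$. By Markov's inequality, $\sum_i\hs{S_{x_i}}^2\le100ndh_1$ with probability at least $0.99$. Condition on such outcomes. For a unit vector $u$, the quantity $u^\dagger Bu$ is a sum of independent centered terms. By Lemma~\ref{lem:haar}, their $\psi_1$-norms are $O(1)$, and the squares of these norms sum to $O(nh_1/d)$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^{2d}$ (see~\cite{Ver18}) give
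\[
\op B\le C\big(\sqrt{nh_1}+d\big)\le r
\]
with probability at least $0.99$. In the second round, $x_P$ has mean $0$ and variance $h_\infty$ by~\eqref{eq:hP}. By Chebyshev's inequality, the algorithm accepts with probability at least $0.97$ overall.

\paragraph{The case $\tn{\rho-\sigma}>\eps$.}
Let $\delta=\Tr[US_xU^\dagger\Delta]$ for one observation $(U,x)$ of the first round. The law of this observation has density $1+\delta$ relative to its law under $\sigma$. By Lemma~\ref{lem:haar},
\[
\mu:=\E_\rho\delta=\E_\sigma\delta^2=h_1|\theta|^2/D\ge h_1\eps^2/d^2 .
\]
Since $|\Tr[S_x^3]|\le d\hs{S_x}^2$ and $|\Tr[\Delta^3]|\le\hs\Delta^2$, the lemma also gives
\[
\E_\rho\delta^2=\E_\sigma\delta^2+\E_\sigma\delta^3\le C\mu .
\]
Thus $\Tr[B\Delta]$ has mean $n\mu\ge C_0$ and variance at most $Cn\mu$. For large $C_0$, it is at least $n\mu/2$ with probability at least $0.99$.

Suppose this happens and the first round has not rejected. By~\eqref{eq:hP}, each $x_P$ in the second round has variance at most $h_\infty$ and mean
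\[
\frac{h_\infty\Tr[B\Delta]}r\ge\frac{h_\infty\sqrt{nh_1}\,\eps^2}{2C_1d^2}\ge\frac{C_0}{2C_1}\sqrt{\frac{h_\infty}n}\ge20\sqrt{\frac{h_\infty}n}.
\]
By Chebyshev's inequality, the second round rejects with probability at least $0.99$. This proves Theorem~\ref{thm:three}. \qed

\subsection{Proofs of the corollaries}

Suppose every unitary in a scheme with $n$ copies is moved by at most $1/(100n)$ in operator norm. Then the law of the outcomes moves by at most $0.01$ in total variation. Both proofs use this observation.

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
For noisy readout,
\[
h_1=(1+\eta^2)^N-1,\qquad h_2^2=(1+\eta^4)^N-1,\qquad h_\infty=\eta^2 .
\]
Theorem~\ref{thm:three} gives the three rates.

Now consider an adaptive scheme with $s$ gates per unitary and $n\le n_R$ copies. Round each gate to a $1/(100ns)$-net of $U(4)$. The rounded scheme succeeds with probability at least $0.65$, and it uses a set with $L=O(s\log(nsN))=O(s\log(sd/\eps))$. Apply Theorem~\ref{thm:lower}(c) to the Gaussian above with $\Pi=\eye$, for which $w=O(h_2/d^2)$.
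\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Let $\mathfrak D$ contain two POVMs. The first measures in a uniformly random stabilizer basis and reports the basis along with the result, so all its eigenvalues are $1/(d+1)$. The second measures $Z$ on one qubit. Then $h_1=d-1$ and $h_2=h_\infty=1$. By Theorem~\ref{thm:three}, $n_R=\Theta(d^2/\eps^2)$ and $n_A=\Theta(d^{3/2}/\eps^2)$.

Take $\eps=d^{-4}$, and round the unitaries of the two-round algorithm to a net of $U(d)$ of radius $1/\mathrm{poly}(d)$. The algorithm remains correct. It now uses a finite subset with $L=O(d^2\log d)$, and passing to a subset cannot decrease $n_R$. Finally, $\eps\le c/(dL)$ for large $d$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Conjugation by $U(d)$ acts irreducibly on $\V$. Hence $USU^\dagger$ has mean zero and covariance $(\hs S^2/D)\eye$, which gives the first two moments.

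The third moment is a conjugation-invariant cubic form in each of $S$ and $\Delta$. On traceless matrices, every such form is a multiple of the trace of the cube. Therefore $\E\delta^3=c_d\Tr[S^3]\Tr[\Delta^3]$ for some number $c_d$. To bound it, take $S=\Delta=uu^\dagger-\eye/d$. Then $\delta=|u^\dagger Uu|^2-1/d$ has third moment $O(d^{-3})$, while $\Tr[S^3]=(1-1/d)(1-2/d)\ge3/8$. So $|c_d|=O(d^{-3})$.

Finally, $U^\dagger u$ has the law of $\psi=z/|z|$, where $z$ is a standard complex Gaussian vector, and $\psi$ is independent of $|z|$. Since $S$ is traceless, $z^\dagger Sz$ is a sum of independent centered exponential variables, weighted by the eigenvalues of $S$. Its $L^k$-norm is therefore at most $Ck\hs S$. Using $\E|z|^{2k}\ge d^k$, we get
\[
\E|\psi^\dagger S\psi|^k=\frac{\E|z^\dagger Sz|^k}{\E|z|^{2k}}\le\Big(\frac{Ck\hs S}d\Big)^k\qquad(k\ge1),
\]
which is the claimed $\psi_1$ bound. \qed

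\end{document}
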